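# A Short Proof of the Local Linear Convergence of the SQP-Type Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Yang introduced an SQP-type proximal gradient method (SQP-PG) for equality constrained composite optimization. They proved that it converges R-linearly to an accumulation point at which the second-order sufficient condition holds for every Lagrange multiplier. We give a short, self-contained proof of this theorem under their assumptions of smoothness, constraint regularity and boundedness. The proof uses one inequality for the merit function, a direct estimate for the nonmonotone line search, and an error bound obtained from the monotonicity of the subdifferential. It does not need their additional lower bound on the final penalty parameter.

*Mathematics subject classification:* 90C30, 65K05.

*Key words:* Composite optimization, SQP method, Nonmonotone line search, Error bound, Linear convergence.

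## 1. Introduction

Let $\mathbf E$ and $\mathbf F$ be Euclidean spaces. This paper concerns the problem

$$
\min_{X\in\mathbf E}\ \psi(X):=f(X)+h(X)\qquad\text{s.t.}\quad c(X)=0, \tag{1.1}
$$

in which $f:\mathbf E\to\mathbb R$ and $c:\mathbf E\to\mathbf F$ are smooth, while $h:\mathbf E\to\mathbb R$ is convex and possibly nonsmooth. Sparse principal component analysis is a typical example.

The SQP-PG method of Wei and Yang [16] computes a direction $V_k$ by linearizing $f$ and $c$ at the iterate $X_k$. It then applies the nonmonotone line search of Grippo, Lampariello and Lucidi [8] to an exact penalty function. The main theorem of that paper, [16, Theorem 4.3], gives an R-linear rate at an accumulation point satisfying the second-order sufficient condition, provided that the final penalty parameter is large enough.

The proof in [16] has several stages. An induction, for which the reader is referred to [17], gives $V_k\to0$. A locally convex augmented Lagrangian gives quadratic growth of the merit function. Quadratic growth is then used to prove stability of the multiplier sets and, with a lemma from [13], convergence of the iterates. The rate comes from an estimate along the segment to the solution, an optimization over that segment, and a distinction of two cases. We know of no other proof of the theorem.

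Several related results are available. Luo and Tseng [12] derived linear rates from an error bound, a sufficient decrease condition and an estimate of the remaining cost. This scheme was carried over to composite problems by Tseng and Yun [15], and to the prox-linear method by Drusvyatskiy and Lewis [6]. Bai and Mei [2] proved local linear convergence of a first-order SQP method for smooth problems, and Bai, Duchi and Mei [1] studied the prox-linear method on exact penalty functions. For the nonmonotone line search, R-linear rates under strong convexity are due to Dai [5] and to Hager, Phan and Zhang [9]. Qian *et al.* [14] and Liu, Mordukhovich and Shen [11] obtained rates for nonconvex problems under the Kurdyka–Łojasiewicz property. To apply those results here, one would first have to verify that property and a relative error condition. The latter is not immediate, because SQP-PG supplies a subgradient of $h$ at $X_k+V_k$, which need not be the next iterate.

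Our proof follows the Luo–Tseng scheme and rests on three estimates.

1. One inequality for the merit function gives both the stepsize bound and the estimate of the remaining cost (Lemma 4.1).
2. Over one memory window starting at iteration $k$, the reference value of the line search falls by at least a fixed multiple of $\|V_k\|^2$ (Lemma 4.2). A telescoping sum then gives $V_k\to0$.
3. Near a solution $X^\star$ satisfying the second-order condition, $\|X_k-X^\star\|=O(\|V_k\|)$ (Lemma 4.3).

The third estimate is short because the multiplier error is paired with a vector of size $O(\|X_k-X^\star\|^2)$. It therefore suffices that the multipliers converge along a subsequence, at any speed. The augmented Lagrangian, quadratic growth, the stability lemma, the results of [13, 17] and the case distinction all become unnecessary, as does the extra hypothesis on the penalty parameter. Only textbook facts from calculus and convex analysis are used without proof.

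Section 2 fixes the notation, and Section 3 recalls the method and its assumptions. Section 4 contains the convergence proofs, with the main result stated as Theorem 4.2. Section 5 gives some closing comments.

## 2. Notation and Preliminaries

We keep the notation of [16]. The space $\mathbf F$ is a subspace of some $\mathbb R^q$ and inherits its inner product and the norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We write $Dc(X)$ for the derivative of $c$, and $A^*$ for the adjoint of a linear map $A$.

The subdifferential $\partial h$ has a closed graph and is monotone:

$$
\langle \xi-\xi',X-X'\rangle\ge0\qquad\text{for }\xi\in\partial h(X),\ \xi'\in\partial h(X').
$$

Put $\mathcal F(X,\Lambda):=f(X)-\langle c(X),\Lambda\rangle$. A point $X^\star$ is a *KKT solution* of (1.1) if some $\Lambda^\star\in\mathbf F$ satisfies

$$
c(X^\star)=0,\qquad -\nabla_X\mathcal F(X^\star,\Lambda^\star)\in\partial h(X^\star). \tag{2.1}
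$$

The set of these multipliers is denoted by $\Gamma^\star$. It may contain more than one element.

**Definition 2.1.** *Let $f$ and $c$ be twice continuously differentiable. The second-order sufficient condition holds at $X^\star$ if, for every $\Lambda^\star\in\Gamma^\star$,*

$$
\langle\nabla^2_{XX}\mathcal F(X^\star,\Lambda^\star)[d],d\rangle>0
\qquad\text{whenever } d\ne0 \text{ and } Dc(X^\star)[d]=0. \tag{2.2}
$$

This is condition (4.20) of [16].

## 3. Description of the Algorithm

Let $\{X_k\}$ denote the iterates of Algorithm 3.1 below, and let $\mathcal S$ be the closure of $\{X_k:k\ge1\}$. The first two assumptions are taken from [16]. We omit a semismoothness requirement that concerns only the subproblem solver.

**Assumption 3.1.**

(i) $\nabla f$ is Lipschitz continuous with constant $L>0$.

(ii) $h$ is convex and Lipschitz continuous with constant $L_h$.

(iii) $Dc$ is Lipschitz continuous, and $Dc(X)$ is surjective for every $X\in\mathcal S$.

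**Assumption 3.2.** For some $\kappa_2\ge\kappa_1>0$, the operators $\mathcal B_k$ used by the method satisfy

$$
\kappa_1\|V\|^2\le\|V\|_{\mathcal B_k}^2:=\langle V,\mathcal B_k[V]\rangle\le\kappa_2\|V\|^2,\qquad\forall\,V\in\mathbf E.
$$

Only the symmetric part of $\mathcal B_k$ enters the method, so we take $\mathcal B_k$ to be self-adjoint. Write $A_k:=Dc(X_k)$ and define the merit function

$$
\Phi(X,\mu):=f(X)+h(X)+\mu\|c(X)\|_1 .
$$

**Algorithm 3.1** (SQP-PG [16]). Choose a feasible $X_0$, numbers $\mu_0>0$ and $\gamma,\sigma\in(0,1)$, and an integer $m\ge0$. For $k=0,1,2,\dots$, perform the following steps.

*Step 1.* Compute the solution $V_k$ and a multiplier $\Lambda_{k+1}$ of

$$
\min_V\ \langle\nabla f(X_k),V\rangle+\tfrac12\|V\|^2_{\mathcal B_k}+h(X_k+V)\qquad\text{s.t.}\quad c(X_k)+A_k[V]=0 .
$$

*Step 2.* Keep $\mu_{k+1}=\mu_k$ if $\mu_k\ge\|\Lambda_{k+1}\|_\infty+1$. Otherwise set $\mu_{k+1}=\max\{2\mu_k,\|\Lambda_{k+1}\|_\infty+1\}$.

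*Step 3.* Form the reference value

$$
\Phi_k:=\max\Big\{\max_{\max\{0,k-m\}\le j\le k}\Phi(X_j,\mu_j),\ \Phi(X_k,\mu_{k+1})\Big\}.
$$

Set $X_{k+1}=X_k+\alpha_kV_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ such that

$$
\Phi(X_k+\alpha V_k,\mu_{k+1})\le\Phi_k-\tfrac{\sigma}{2}\alpha\|V_k\|^2_{\mathcal B_k}. \tag{3.1}
$$

The subproblem in Step 1 is feasible and strongly convex, with affine constraints. Its optimality conditions are

$$
\xi_k:=-\nabla f(X_k)+A_k^*[\Lambda_{k+1}]-\mathcal B_k[V_k]\in\partial h(X_k+V_k),\qquad c(X_k)+A_k[V_k]=0. \tag{3.2}
$$

Since $Dc$ is Lipschitz continuous, there is also an $M_0>0$ with

$$
\|c(X_k+U)-c(X_k)-A_k[U]\|_1\le M_0\|U\|^2,\qquad\forall\,U\in\mathbf E,\ k\ge0. \tag{3.3}
$$

**Assumption 3.3.** At least one of the sequences $\{X_k\}$ and $\{\mu_k\}$ is bounded.

**Remark 3.1.** Assumption 3.3 of [16] is worded as boundedness of $f,h,c,Dc$ on $\mathcal S$, and is used there as boundedness of $\{X_k\}$. In addition, the hypotheses of [16, Theorem 4.3] involve the final value $\overline\mu$ of $\{\mu_k\}$, so this sequence is bounded. Our assumption thus covers that theorem under either reading.

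The following standard fact is proved essentially as in [16].

**Lemma 3.1.** *Under Assumptions 3.1–3.3, $\{\Lambda_k\}$ is bounded and $\mu_k$ equals a constant $\overline\mu$ for all large $k$.*

*Proof.* If $\{\mu_k\}$ is bounded, then so is $\{\Lambda_k\}$, because $\|\Lambda_{k+1}\|_\infty\le\mu_{k+1}$. If $\{X_k\}$ is bounded, then $\mathcal S$ is compact, and surjectivity gives an $s>0$ with $\|A_k^*[\Lambda]\|\ge s\|\Lambda\|$ for all $\Lambda\in\mathbf F$ and $k\ge1$. Eliminating $V_k$ from (3.2) gives

$$
A_k\mathcal B_k^{-1}A_k^*[\Lambda_{k+1}]=A_k\mathcal B_k^{-1}[\nabla f(X_k)+\xi_k]-c(X_k).
$$

The eigenvalues of the operator on the left are at least $s^2/\kappa_2$, and the right side is bounded since $\|\xi_k\|\le L_h$. So $\{\Lambda_k\}$ is again bounded.

Every change of $\mu_k$ at least doubles it, and no change occurs once $\mu_k\ge\sup_j\|\Lambda_j\|_\infty+1$. Hence there are only finitely many changes. □

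## 4. Convergence Analysis

We first show that accumulation points are KKT solutions. We then add the second-order condition and obtain the rate.

### 4.1. Global convergence

Our first lemma is a damped form of the basic inequality for proximal gradient and prox-linear steps; see [3, Lemma 2.3] and [6]. Its proof uses the $\ell_1$ model familiar from SQP methods [7].

**Lemma 4.1.** *Let Assumptions 3.1 and 3.2 be satisfied. Fix $k$, and write $\Phi:=\Phi(\cdot,\mu_{k+1})$ and $M:=L/2+\mu_{k+1}M_0$. For all $U\in\mathbf E$ and $\alpha\in[0,1]$,*

$$
\begin{aligned}
\Phi(X_k+\alpha V_k)\le{}&(1-\alpha)\Phi(X_k)+M\alpha^2\|V_k\|^2\\
&+\alpha\big(\Phi(X_k+U)+\langle\mathcal B_k[V_k],U-V_k\rangle+M\|U\|^2\big).
\end{aligned} \tag{4.1}
$$

*Proof.* Consider the convex function

$$
P(U):=f(X_k)+\langle\nabla f(X_k),U\rangle+h(X_k+U)+\mu_{k+1}\|c(X_k)+A_k[U]\|_1 .
$$

Assumption 3.1(i) and (3.3) give $|P(U)-\Phi(X_k+U)|\le M\|U\|^2$. By convexity,

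$$
\Phi(X_k+\alpha V_k)\le(1-\alpha)\Phi(X_k)+\alpha P(V_k)+M\alpha^2\|V_k\|^2. \tag{4.2}
$$

By (3.2) and $\mu_{k+1}\ge\|\Lambda_{k+1}\|_\infty$,

$$
\begin{aligned}
P(U)-P(V_k)&\ge\langle\nabla f(X_k)+\xi_k,U-V_k\rangle+\mu_{k+1}\|A_k[U-V_k]\|_1\\
&\ge\langle\nabla f(X_k)+\xi_k-A_k^*[\Lambda_{k+1}],U-V_k\rangle
=-\langle\mathcal B_k[V_k],U-V_k\rangle .
\end{aligned}
$$

Thus $P(V_k)\le\Phi(X_k+U)+M\|U\|^2+\langle\mathcal B_k[V_k],U-V_k\rangle$. Inserting this in (4.2) proves (4.1). □

Taking $U=0$ gives

$$
\Phi(X_k+\alpha V_k)\le\Phi(X_k)-\alpha\|V_k\|^2_{\mathcal B_k}+M\alpha^2\|V_k\|^2. \tag{4.3}
$$

Hence (3.1) holds whenever $0<\alpha\le\overline\alpha:=\min\{1,\kappa_1/(2M)\}$. Every line search therefore terminates, with $\alpha_k\ge\gamma\overline\alpha$.

From now on Assumptions 3.1–3.3 are in force. By Lemma 3.1, we may fix $K>m$ such that $\mu_j=\overline\mu$ for all $j\ge K-m$. For $k\ge K$, the function $\Phi=\Phi(\cdot,\overline\mu)$ and the numbers $M$ and $\overline\alpha$ do not depend on $k$, and

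$$
\Phi_k=\max_{k-m\le j\le k}\Phi(X_j).
$$

With $a:=\sigma\kappa_1\gamma\overline\alpha/2$, inequalities (3.1) and (4.3) give

$$
\Phi(X_{k+1})\le\Phi_k-a\|V_k\|^2,\qquad\Phi(X_{k+1})\le\Phi(X_k)+M\|V_k\|^2,\qquad\forall\,k\ge K. \tag{4.4}
$$

A bound of the second type is used in [14, Lemma 4] and [11, Lemma 3.9(a)] to control the steps within a window. Those papers obtain vanishing steps separately, by the induction of [8]. We avoid that argument by averaging the two inequalities in (4.4).

**Lemma 4.2.** *Under Assumptions 3.1–3.3, $\{\Phi_k\}_{k\ge K}$ is nonincreasing. With $\theta:=a/(a+M)$,*

$$
a\theta^m\|V_k\|^2\le\Phi_k-\Phi_{k+m+1},\qquad\forall\,k\ge K. \tag{4.5}
$$

*Proof.* Since $\Phi(X_{k+1})\le\Phi_k$, we have $\Phi_{k+1}\le\Phi_k$. For $j\ge k$, add the two inequalities (4.4) at index $j$ with weights $1-\theta$ and $\theta$. The terms in $\|V_j\|^2$ cancel, and $\Phi_j\le\Phi_k$ leaves

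$$
\Phi_k-\Phi(X_{j+1})\ge\theta\big(\Phi_k-\Phi(X_j)\big).
$$

Starting from $\Phi_k-\Phi(X_{k+1})\ge a\|V_k\|^2$, we obtain $\Phi_k-\Phi(X_j)\ge a\theta^m\|V_k\|^2$ for $j=k+1,\dots,k+m+1$. The largest of these values $\Phi(X_j)$ is $\Phi_{k+m+1}$. □

**Theorem 4.1.** *Under Assumptions 3.1–3.3, let $X^\star$ be an accumulation point of $\{X_k\}$. Then $\Phi_k\ge\Phi(X^\star)$ for all $k\ge K$, and $\sum_k\|V_k\|^2<\infty$. Moreover, (2.1) holds whenever $(X_k,\Lambda_{k+1})\to(X^\star,\Lambda^\star)$ along a subsequence. In particular, $X^\star$ is a KKT solution.*

*Proof.* For $j\ge k\ge K$ we have $\Phi(X_j)\le\Phi_j\le\Phi_k$, so $\Phi(X^\star)\le\Phi_k$ by continuity. Summing (4.5) now gives

$$
a\theta^m\sum_{k\ge K}\|V_k\|^2\le(m+1)\big(\Phi_K-\Phi(X^\star)\big).
$$

Thus $V_k\to0$. As $\partial h$ has a closed graph, passing to the limit in (3.2) along the subsequence gives (2.1). Such a subsequence exists because $\{\Lambda_k\}$ is bounded. □

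### 4.2. Local linear convergence

The second-order condition is used only in the next lemma. The normalization in its proof is a classical device for KKT error bounds; compare [10, Proposition 1.43].

**Lemma 4.3.** *Under Assumptions 3.1–3.3, let $f$ and $c$ be twice continuously differentiable, and let $X^\star$ be an accumulation point of $\{X_k\}$ at which (2.2) holds for every $\Lambda^\star\in\Gamma^\star$. Then there is a $\delta>0$ such that, for every $k$,*

$$
\|X_k-X^\star\|\le\delta\quad\Longrightarrow\quad\delta\|X_k-X^\star\|\le\|V_k\|. \tag{4.6}
$$

*Proof.* Put $t_k:=\|X_k-X^\star\|$. If no such $\delta$ exists, there is a subsequence along which $t_k>0$, $t_k\to0$ and $V_k/t_k\to0$. All limits below are taken along it. After thinning it, we may assume that

$$
(X_k-X^\star)/t_k\to d,\qquad\|d\|=1,\qquad\Lambda_{k+1}\to\Lambda^\star .
$$

By Theorem 4.1, $c(X^\star)=0$ and $\Lambda^\star\in\Gamma^\star$.

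Let $W_k:=X_k+V_k-X^\star$, so that $W_k/t_k\to d$. By (3.2) and (3.3),

$$
A_k[W_k]=c(X^\star)-c(X_k)-A_k[X^\star-X_k]=O(t_k^2). \tag{4.7}
$$

Dividing by $t_k$ shows that $Dc(X^\star)[d]=0$.

Now apply monotonicity to $\xi_k\in\partial h(X_k+V_k)$ and $\xi^\star:=-\nabla_X\mathcal F(X^\star,\Lambda^\star)\in\partial h(X^\star)$:

$$
\begin{aligned}
0\ge\langle\xi^\star-\xi_k,W_k\rangle
={}&\langle\nabla_X\mathcal F(X_k,\Lambda^\star)-\nabla_X\mathcal F(X^\star,\Lambda^\star),W_k\rangle\\
&+\langle\mathcal B_k[V_k],W_k\rangle-\langle\Lambda_{k+1}-\Lambda^\star,A_k[W_k]\rangle .
\end{aligned}
$$

The second term on the right is $o(t_k^2)$, since $V_k=o(t_k)$ and $W_k=O(t_k)$. So is the third, by (4.7) and $\Lambda_{k+1}\to\Lambda^\star$. Dividing by $t_k^2$ and passing to the limit gives

$$
\langle\nabla^2_{XX}\mathcal F(X^\star,\Lambda^\star)[d],d\rangle\le0,
$$

which contradicts (2.2). □

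We can now prove the main result. It contains [16, Theorem 4.3], with the constant $\beta$ there equal to $1$, and also [16, Corollary 4.1].

**Theorem 4.2.** *Under Assumptions 3.1–3.3, let $f$ and $c$ be twice continuously differentiable, and let $X^\star$ be an accumulation point of $\{X_k\}$ at which (2.2) holds for every $\Lambda^\star\in\Gamma^\star$. Then there are an integer $K_0>0$ and constants $\tau\in(0,1)$ and $C_0>0$ such that, for all $k\ge K_0$,*

$$
\Phi(X_k,\overline\mu)-\Phi(X^\star,\overline\mu)\le\tau^{k-K_0}\big(\Phi_{K_0}-\Phi(X^\star,\overline\mu)\big), \tag{4.8}
$$

$$
\|X_k-X^\star\|\le C_0\,\tau^{k/2}. \tag{4.9}
$$

*Proof.* Take $\delta$ from Lemma 4.3. Since $V_k\to0$ and $X^\star$ is an accumulation point, there is a $K_0\ge K$ such that $\|X_{K_0}-X^\star\|\le\delta$ and $(1+1/\delta)\|V_k\|\le\delta$ for all $k\ge K_0$. If $k\ge K_0$ and $\|X_k-X^\star\|\le\delta$, then (4.6) gives

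$$
\|X_{k+1}-X^\star\|\le\|X_k-X^\star\|+\|V_k\|\le(1+1/\delta)\|V_k\|\le\delta .
$$

So the iterates remain in this ball, as in the usual capture argument [4], and

$$
\|X_k-X^\star\|\le\|V_k\|/\delta,\qquad\forall\,k\ge K_0. \tag{4.10}
$$

Put $r_k:=\Phi(X_k)-\Phi(X^\star)$ and $R_k:=\Phi_k-\Phi(X^\star)$. For $k\ge K_0$ we have $R_k=\max_{k-m\le j\le k}r_j$, and $R_k\ge0$ by Theorem 4.1. Apply (4.1) with $\alpha=\alpha_k$ and $U=X^\star-X_k$. With $C:=M+\kappa_2/\delta+M/\delta^2$, we obtain from (4.10) and then (4.4) that

$$
r_{k+1}\le(1-\alpha_k)r_k+C\|V_k\|^2\le(1-\gamma\overline\alpha)R_k+\frac Ca\,(R_k-r_{k+1}).
$$

Solving for $r_{k+1}$ gives

$$
r_{k+1}\le\tau^{m+1}R_k,\qquad\text{where}\quad\tau:=\Big(1-\frac{a\gamma\overline\alpha}{a+C}\Big)^{1/(m+1)}\in(0,1). \tag{4.11}
$$

The bound $r_j\le\tau^{j-K_0}R_{K_0}$ holds for $K_0-m\le j\le K_0$, since there $r_j\le R_{K_0}$ and $\tau^{j-K_0}\ge1$. If it holds up to some $k\ge K_0$, then $R_k\le\tau^{k-m-K_0}R_{K_0}$, and (4.11) extends it to $k+1$. This proves (4.8).

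Finally, (4.10), (4.5) and $R_{k+m+1}\ge0$ give

$$
a\theta^m\delta^2\|X_k-X^\star\|^2\le R_k-R_{k+m+1}\le\tau^{k-m-K_0}R_{K_0},
$$

which proves (4.9). □

**Remark 4.1.** Theorem 4.3 of [16] also assumes $\overline\mu\ge\sup_{\Lambda^\star\in\Gamma^\star}\|\Lambda^\star\|_\infty+1$. The algorithm does not guarantee this. On $\mathbb R^2$, take $f(x)=\|x\|^2/2$, $h(x)=2|x_1|$, $c(x)=x_1$, $\mathcal B_k=I$ and $\mu_0=1$. The choice $\Lambda_{k+1}=0$ is admissible at every iteration and gives $\overline\mu=1$, whereas $\Gamma^\star=[-2,2]$ at the solution $x^\star=0$. Theorem 4.2 covers this case.

**Remark 4.2.** Theorem 4.2 remains true if (2.2) is required only for those $d$ that also satisfy $\psi'(X^\star;d)\le0$. To see this, take any $\xi\in\partial h(X^\star)$ in the proof of Lemma 4.3. Monotonicity gives $\langle\xi-\xi_k,W_k\rangle\le0$, and $\xi_k\to\xi^\star$ by (3.2). Since $Dc(X^\star)[d]=0$, it follows that

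$$
\langle\nabla f(X^\star)+\xi,d\rangle=\langle\xi-\xi^\star,d\rangle\le0 .
$$

Maximizing over $\xi$ shows that the direction $d$ found in that proof satisfies $\psi'(X^\star;d)\le0$.

## 5. Conclusion and Further Questions

We have reproved the local linear convergence theorem of Wei and Yang from three elementary estimates, and removed its extra hypothesis on the final penalty parameter.

The constant $\delta$ in Lemma 4.3 comes from a compactness argument, so our rate $\tau$ is explicit only in terms of $\delta$. As in the analysis of [16], the subproblems are assumed to be solved exactly. It would be useful to find an implementable stopping rule for the inner solver that preserves the three estimates.
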